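\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dsf}{d_{\mathrm{SF}}}
\newcommand{\dkt}{d_{\mathrm{KT}}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\cd}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
{\bf\LARGE Correcting Sequential Bias When the Evaluator Forgets}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study an evaluator who scores a long sequence of randomly ordered items, each relative to the $k$ most recent ones. Existing guarantees for correcting such relative scores assume perfect recall, under which the bias fades with time. With forgetting it persists, and the ranking induced by the scores has error of order $k^{-1/2}$ however long the sequence is. We show that correction yields an almost quadratic improvement. For exact scores, the optimal error is $\Theta(\sqrt{\log k}/k)$, and we determine it up to constants for every sequence length $n\ge4k$. The lower bound applies to every scoring rule with this memory. For independent noise of size $\delta$ and adversarial perturbations of size $\beta$, we give an online filter with error $\delta+1/k+(\beta/k)^{1/3}$, up to logarithmic factors in the last two terms, and we prove a lower bound for each term. The filter allows the remembered items to have unequal weights, which can be learned from the scores without ground truth.
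\end{abstract}

\section{Introduction}

Picture an examiner who interviews hundreds of applicants over an admissions season, and who must grade each one before the next walks in. The examiner has no absolute yardstick, so a grade says how the applicant compares with earlier ones. Wang and Pananjady~\cite{WP} formalized this situation by letting item $t$ receive the score $r_t/(t+1)+\epsilon_t$, where $r_t$ is its rank among the first $t$ items and $|\epsilon_t|\le\delta$. They showed that an insertion algorithm undoes the resulting sequential bias. It is exact without noise, and it attains the optimal error $\Theta(\delta)$ on a random ranking of $n$ items.

In that model, the examiner compares the current applicant with \emph{every} predecessor. Three observations lead us to drop this assumption.

\begin{enumerate}[label=(\arabic*)]
\item \textbf{Evaluators forget.} In one experiment of~\cite[Table 1]{WP}, 25 of 50 workers misremembered whether the first or the last of only five items was better.

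\item \textbf{Forgetting makes the bias permanent.} With perfect recall, the score of item $t$ is typically within $O(\delta+t^{-1/2})$ of its true percentile. The uncorrected ranking then has error $O(\delta+n^{-1/2})$, which is already of optimal order when $n\ge\delta^{-2}$. An evaluator who remembers $k$ items stays miscalibrated by about $k^{-1/2}$ forever.

\item \textbf{The scores no longer determine the ranking.} Distant items are related only through chains of intermediate items, and errors accumulate along a chain. It is not evident that any estimator improves on the scores by more than a constant factor.
\end{enumerate}

This paper determines how much of the bias can be removed. After setting up the model (Section~\ref{sec:model}), we establish the following rates for long sequences (Section~\ref{sec:results}).

\begin{center}
\begin{tabular}{l|l|l}
Setting & Error & Tightness\\\hline
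No correction & $k^{-1/2}$ & constants\\
Best correction, exact scores & $\sqrt{\log k}/k$ & constants\\
Best correction, independent noise $\delta$ & $\delta+1/k$ & logarithms on the term $1/k$\\
Best correction, adversarial noise $\beta$ & $(\beta/k)^{1/3}$ & logarithms, for $\frac{\log k}{k}\lesssim\beta\lesssim k^{-1/2}$
\end{tabular}
\end{center}

In particular, once the scores are corrected, a memory of order $\sqrt{t\log t}$ is necessary and sufficient to locate item $t$ as accurately, up to constants, as an evaluator who remembers everything. We also show that the evaluator's forgetting curve can be learned from the scores alone (Section~\ref{sec:unknown}). Section~\ref{sec:discussion} discusses what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Related work}

\subsection{Memory and relative judgment}

Our model follows two accounts from psychology. In range-frequency theory~\cite{Parducci}, a rating depends on the rank of the stimulus within its context. In decision by sampling~\cite{SCB}, that rank is computed against a sample held in memory. The statistical problem of inverting such ratings was posed in~\cite{WP}, which is the closest earlier work. It names limited memory as a source of error, but its guarantees concern perfect recall.

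\subsection{Statistical and probabilistic methodology}

\paragraph{Ranking on a fixed graph.} Exact, equally weighted scores in our model are equivalent to noiseless comparisons between all items at most $k$ positions apart. For a random ranking and any graph with degrees of order $k$, Pananjady et al.~\cite{PMMWC} showed that counting wins gives normalized error $O(k^{-1/2})$, and that the degrees alone do not guarantee more under their noise model. Chen~\cite{Chen} analyzed band graphs under the Bradley--Terry--Luce model, where every comparison is noisy and the error bounds are again at least $k^{-1/2}$ with one comparison per edge. To our knowledge, the optimal error for noiseless comparisons on a band graph was not known. Secretary ranking~\cite{ABP} also concerns irrevocable ranks, but allows comparisons with the whole past.

\paragraph{Techniques.} Our first estimator averages over random paths and is analyzed through their overlap. This idea comes from Benjamini, Pemantle and Peres~\cite{BPP}, and was used for synchronization on grids by Abbe et al.~\cite{AMMSS}. Here the geometry is itself hidden, so the paths must be built from the data. Our main lower bound is a Mermin--Wagner argument~\cite{MW}. Richthammer~\cite{Richthammer} and Mi\l o\'s and Peled~\cite{MP} made such arguments respect hard constraints by deforming coordinates in a configuration-dependent order, and we use an infinitesimal version of that device. Each step of our filter evaluates a kernel quantile estimator~\cite{Parzen}. The difficulty lies in feeding its outputs back in as data.

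\section{Modeling forgetting: Setup and intuition}\label{sec:model}

The items have independent percentiles $U_1,\dots,U_n$, uniform on $[0,1]$. Their ranking $\gamma^*$ is thus uniformly random, as in the average-case results of~\cite{WP}. The evaluator has \emph{memory} $k\ge2$ and a \emph{forgetting curve} $w=(w_1,\dots,w_k)$ satisfying
\begin{equation}\label{eq:weights}
\sum_{\ell=1}^k w_\ell=1,\qquad \frac1{Bk}\le w_\ell\le\frac Bk,
\end{equation}
where $B\ge1$ is fixed. Item $t>k$ receives the score
\begin{equation}\label{eq:model}
y_t=x_t+\epsilon_t+b_t,\qquad x_t=\sum_{\ell=1}^k w_\ell\,\ind\{U_{t-\ell}<U_t\}.
\end{equation}
For $2\le t\le k$, the sum runs over $\ell<t$ and the weights are renormalized. We set $x_1=1/2$. The terms $\epsilon_t$ are symmetric, bounded by $\delta$, and independent of each other and of $U$. The perturbations $b_t$ are bounded by $\beta$ and may depend arbitrarily on $(U,\epsilon)$. They cover rounding and misspecification, for example.

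We call the case $w_\ell=1/k$ the \emph{window model}. For $k\ge n$ it is the parametric model of~\cite{WP}, up to an affine change of each noiseless score.

We measure the error of a ranking and of an estimated percentile by
\[
\dsf(\gh,\gamma^*)=\frac1{n^2}\|\gh-\gamma^*\|_1
\qquad\text{and}\qquad
\err(\Uh_t)=\big(\E(\Uh_t-U_t)^2\big)^{1/2}.
\]
The estimator $\Uh_t$ is \emph{online} if it uses only $y_1,\dots,y_t$. Throughout, $c$, $C$, $k_0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and depend only on $B$.

For intuition, draw item $t$ at the point $(t/k,\,kU_t)$. These points have unit density in a strip of height $k$. Exact window scores reveal the vertical order of any two points within horizontal distance one. Each point is therefore held in place by a few neighbors, and the configuration behaves like a two-dimensional elastic sheet pinned at the edges of the strip. Such a sheet fluctuates by $\sqrt{\log k}$, which suggests the rate $\sqrt{\log k}/k$. When the strip is shorter than it is tall, its length takes over. We accordingly define
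\[
\Lambda=\log\big(2+\min\{k,\,n/k\}\big).
\]

\section{Theoretical results}\label{sec:results}

\subsection{The bias of reported scores does not fade}

Let $\gh_0$ be the ranking induced by the scores. Its expected error is $O(\delta+\beta+k^{-1/2})$ for $n\ge k$, by~\eqref{eq:percentile} below. The last term is present even without noise.

\begin{proposition}\label{prop:raw}
If $\beta=0$, $k\ge k_0$ and $n\ge4k$, then $\E\,\dsf(\gh_0,\gamma^*)\ge c/\sqrt k$.
\end{proposition}

The short proof is in Section~\ref{pf:raw}.

\subsection{The optimal error for exact scores}

In the noiseless window model, the scores determine the comparison of items $s$ and $t$ whenever $|s-t|\le k$. Indeed, by induction we know the order of the items that item $t$ is compared with, and $x_t$ says where to insert it.

Algorithm~\ref{alg:descent} estimates a percentile by walking down a chain of successively worse items and counting the steps. A single chain has error of order $k^{-1/2}$, just like the score. The gain comes from averaging over chains that travel along the sequence at different speeds, and hence rarely overlap. The algorithm is meant for $n\ge k\ge k_0$.

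\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Exact window scores, a set of one or two target items, and a target $t$.}
Cut $[n]$ into $M$ consecutive blocks with sizes in $[k/5,k/2]$. Let $j$ be the block of $t$, and let $\nu=k/10$.\;
In each block, mark an independent $\mathrm{Poisson}(\nu)$ number of non-target items, starting from the earliest. Call the block \emph{overdrawn} if it has too few.\;
Draw a destination $J$ uniformly from $[M]$, and set $\theta=|J-j|/(2M)$, $X=j$ and $S=0$. The current item is $t$.\label{line:start}\;
\While{block $X$ contains a marked item worse than the current item}{
Make the best such item current, and increase $S$ by one.\;
If $X\ne J$, then with probability $\theta$ move $X$ one block toward $J$.\;
}
Replace $S$ by $0$ if $X$ visited an overdrawn block.\;
Output $\Sh_t$, the expectation of $S$ over the random choices made from Line~\ref{line:start} on.\;
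\caption{Averaged descent.}\label{alg:descent}
\end{algorithm}

Only items in equal or adjacent blocks are compared, so all the required comparisons are known. The expectation can be computed in polynomial time by dynamic programming over the destination, the current item and $X$.

\begin{theorem}\label{thm:exact}
Consider the window model with $\delta+\beta<1/(2k)$. For every $n\ge k$, there is a polynomial-time estimator with
\[
\E\,\dsf(\gh,\gamma^*)\le C\,\frac{\sqrt\Lambda}{k}.
\]
There is also an online estimator with $\err(\Uh_t)\le C\big(t^{-1/2}+\sqrt{\log k}/k\big)$ for every $t$.
\end{theorem}

Section~\ref{pf:exact} gives the proof. The next theorem shows that both bounds are sharp, including the logarithms.

\begin{theorem}\label{thm:lower}
Consider any estimators, possibly randomized, that depend on $U$ only through the comparisons $\ind\{U_s<U_t\}$ with $|s-t|\le k$. Then
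\[
\E\,\dsf(\gh,\gamma^*)\ge c\,\frac{\sqrt\Lambda}{k}\quad\text{for }n\ge4k,
\qquad
\err(\Uh_t)\ge c\Big(n^{-1/2}+\frac{\sqrt{\log k}}k\Big)\quad\text{for }t\le n.
\]
\end{theorem}

For online estimators, take $n=t$. The proof, in Section~\ref{pf:lower}, constructs a deformation of $U$ that changes no observed comparison and barely changes the prior. It makes no use of the scoring rule. The bound therefore holds for every forgetting curve, for every rating scale, and for evaluators who consult their earlier scores.

\subsection{Guarantees for noisy scores}

Noise larger than $1/k$ hides the individual comparisons, so we need a different estimator. Suppose we hold corrected values $V_s$ for the remembered items. It is natural to assign item $t$ the $y_t$-quantile of these values. This keeps neighboring items consistent, but does not stop the scale from drifting. We instead average the quantiles around $y_t$, which pushes the corrected values back toward a uniform spread.

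It is useful to work modulo one and to average with the periodized Cauchy density
\[
\rho_a(z)=\sum_{j\in\mathbb Z}\frac{a}{\pi(a^2+(z+j)^2)}.
\]
Its heavy tails play the role of the different speeds in Algorithm~\ref{alg:descent}. Periodicity supplies a symmetry that makes the filter unbiased. Each step of Algorithm~\ref{alg:filter} takes $O(k\log k)$ operations.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Scores $y_1,y_2,\dots$, the curve $w$, and a bandwidth $\eta\le1$. Let $N=\lceil k/\eta\rceil$.}
Set $V_t=y_t$ for $t\le k$.\;
\ForEach{$t>k$}{
For real $z$ and $v$, let $F_t(z)=\sum_{s=t-k}^{t-1}w_{t-s}(\lfloor z-V_s\rfloor+1)$ and $Q_t(v)=\inf\{z:F_t(z)\ge v\}$.\;
Set $V_t=\int_{-1/2}^{1/2}\rho_\eta(z)\,Q_t(y_t+z)\,dz$.\label{line:update}\;
}
At time $t$, output $\Uh_t=V_t-\frac1N\sum_{s=t-N+1}^tV_s+\frac12$ (or $y_t$ if $t<N$), truncated to $[0,1]$.\;
\caption{Smoothed insertion filter.}\label{alg:filter}
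\end{algorithm}

\begin{theorem}\label{thm:filter}
Let $w$ satisfy~\eqref{eq:weights}, let $k\ge k_0$, and let $\delta,\beta\le1/(2\sqrt k)$. Run Algorithm~\ref{alg:filter} with $\eta=\delta\log^3k+k^{-1}\log^{11}k+(k\beta^2)^{1/3}$. Then for every $t\ge k^2$,
\begin{equation}\label{eq:filter}
\err(\Uh_t)\le C\Big(\delta+\frac{\log^7k}{k}+\Big(\frac\beta k\Big)^{1/3}\log^{3/2}k\Big).
\end{equation}
If $n\ge k^3$, the same bound holds for $\E\,\dsf(\gh,\gamma^*)$, where $\gh$ sorts $\Uh$.
\end{theorem}

Section~\ref{pf:filter} gives the proof. The restriction on $\delta$ and $\beta$ only excludes cases in which the noise is at least of the order of the bias. The constant in front of $\delta$ does not grow with $k$, although each corrected value is built from earlier noisy ones. The two noise terms are necessary.

\begin{theorem}\label{thm:noise}
The following bounds hold for all estimators, online or not.
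\begin{enumerate}[label=(\alph*)]
\item Let the $\epsilon_t$ be uniform on $[-\delta,\delta]$ with $\delta\le1$, and let $b=0$. Then $\err(\Uh_t)\ge c\delta$ for $t>k$, and $\E\,\dsf(\gh,\gamma^*)\ge c\delta$ for $n\ge4k$.
\item Let $Ck^{-1}\log k\le\beta\le k^{-1/2}$ and $t\ge k^2$. There is a perturbation $b=b(U)$, bounded by $\beta$, under which $\err(\Uh_t)\ge c(\beta/k)^{1/3}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:noise}. Under independent noise with $\delta\ge k^{-1}\log^7k$, the optimal error on long sequences is thus $\Theta(\delta)$, just as with perfect recall. Adversarial noise behaves differently. With perfect recall it costs no more, in the footrule metric, than independent noise~\cite[Corollary 1]{WP}. With forgetting, an adversary can slowly tilt the scale. Noise of size near $1/k$ then forces an error near $k^{-2/3}$ rather than $1/k$.

\section{Learning the forgetting curve}\label{sec:unknown}

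Algorithm~\ref{alg:filter} takes $w$ as an input. This input can be estimated without knowing the rank of any item, because it is encoded in the autocovariances of the scores. With $w_\ell=0$ for $\ell>k$, define
\[
\chi_j(w)=\frac1{12}\Big(\sum_{\ell\ge1}w_\ell w_{\ell+j}-w_j\Big),\qquad
\widehat\chi_j=\frac1{n_0}\sum_{t=k+1}^{k+n_0}\big(y_t-\tfrac12\big)\big(y_{t+j}-\tfrac12\big),\qquad j\in[k].
\]
Let $\widehat w$ minimize $\|\chi(w')-\widehat\chi\|_1$ over the curves $w'$ satisfying~\eqref{eq:weights}.

\begin{proposition}\label{prop:unknown}
In the setting of Theorem~\ref{thm:filter}, let $b=0$ and $n_0=k^{10}$. Start Algorithm~\ref{alg:filter} after time $n_0+2k$, using $\widehat w$ and the bandwidth prescribed for $\beta=k^{-2}$. Then $\err(\Uh_t)\le C(\delta+k^{-1}\log^7k)$ for every $t\ge2n_0$.
\end{proposition}

The proof, in Section~\ref{pf:unknown}, is a stability estimate for the classical spectral factorization of a moving average. We have not optimized $n_0$, and we make no claim about the cost of computing $\widehat w$.

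\section{Discussion}\label{sec:discussion}

A forgetful evaluator never becomes calibrated, but the record of their scores holds much more information than any one score displays. Overlapping memories tie the whole sequence together, and using these ties reduces the error from $k^{-1/2}$ to nearly $1/k$. Correction thus matters more under forgetting than under perfect recall, where its benefit is concentrated on the early items.

\paragraph{Limitations and open problems.} The results for exact scores are sharp up to constants, while those for noisy scores leave logarithmic gaps. The powers of $\log k$ in Theorem~\ref{thm:filter} make it an asymptotic statement, and we have not tested the filter on human data. Condition~\eqref{eq:weights} allows truncated exponential forgetting, but excludes curves with long tails. Finally, our guarantees need the order of presentation to be random, since a slow trend in quality cannot be told apart from a slow drift of the scale.

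\section{Proofs}\label{sec:proofs}

\subsection{Notation and preliminaries}

Let $\dkt$ be the number of misordered pairs divided by $n^2$. Then $\dkt\le\dsf\le2\dkt$~\cite{DG}. A ranking $\gh$ that sorts a vector $a\in\mathbb R^n$ minimizes $\|a-\gamma\|_1$ over permutations $\gamma$. The triangle inequality therefore gives
\begin{equation}\label{eq:sort}
\|\gh-\gamma^*\|_1\le2\|a-\gamma^*\|_1.
\end{equation}
Given $\gamma^*$, the variable $U_t$ has a Beta law with mean $\gamma^*(t)/(n+1)$, and
\begin{equation}\label{eq:beta}
\E\,\mathrm{Var}(U_t\mid\gamma^*)=\frac1{6(n+1)}.
\end{equation}
Taking $a=(n+1)\Uh$ in~\eqref{eq:sort}, we see that the ranking that sorts $\Uh$ satisfies
\begin{equation}\label{eq:percentile}
\E\,\dsf(\gh,\gamma^*)\lesssim n^{-1/2}+\frac1n\sum_{t}\err(\Uh_t).
\end{equation}
Call a pair $(s,t)$ \emph{distant} if $s>k$ and $t>s+k$. For $n\ge4k$, a constant fraction of all pairs are distant.

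\subsection{Proof of Proposition~\ref{prop:raw}}\label{pf:raw}

Fix a distant pair. The event that $U_s\in[1/4,1/2]$ and $0<U_t-U_s\le k^{-1/2}$ has probability of order $k^{-1/2}$. Given such values, $x_s-x_t$ is a sum of $2k$ independent terms bounded by $B/k$. Its mean is at least $-k^{-1/2}$ and its variance is of order $1/k$. By the Berry--Esseen theorem, it is positive with probability at least $c$. Independently, $\epsilon_s\ge\epsilon_t$ with probability at least $1/2$. So each distant pair is misordered with probability at least of order $k^{-1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

The claims are trivial for $k<k_0$. Rounding recovers $x_t$ from $y_t$, so Algorithm~\ref{alg:descent} can be run. Condition on the percentiles of the targets. For the analysis, pad each overdrawn block with fictitious independent items. The marked percentiles in the $M$ blocks then form independent Poisson processes of rate $\nu$ on $[0,1]$. Let $N_i(u)$ count those below $u$ in block $i$, and let $\overline N(u)=M^{-1}\sum_iN_i(u)$.

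\begin{lemma}\label{lem:descent}
If $U_t=u$, then $\E(\Sh_t-\overline N(u))^2\lesssim\Lambda$.
\end{lemma}

\begin{proof}
First consider the descent through the padded blocks, without the replacement of $S$ by $0$. Give a percentile $v<u$ the depth $h=\nu(u-v)$. In this coordinate, the blocks are independent unit-rate Poisson processes $P_i$. Let $X_h$ be the block being searched at depth $h$, taken left-continuous. It is predictable, and
\[
Z:=S-N_J(u)=\sum_{i}\int_0^{\nu u}\big(\ind\{X_h=i\}-\ind\{J=i\}\big)\big(dP_i(h)-dh\big).
\]
The compensator may be inserted because the integrands sum to zero over $i$.

Averaging $Z$ over the choices of the descent gives $\Sh_t-\overline N(u)$. Let primes denote a second descent through the same blocks, with independent choices. The isometry for compensated Poisson integrals gives
\[
\E(\Sh_t-\overline N(u))^2=\E[ZZ']=\E\int_0^{\nu u}\big(\ind\{X_h=X'_h\}-\ind\{X_h=J'\}-\ind\{J=X_h'\}+\ind\{J=J'\}\big)dh.
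\]
We refer to depth as time below.

\emph{Case $J=J'$.} The integrand is at most $2$, and vanishes once $X_h=J$. Since $X$ moves at rate $\theta$, its expected travel time is at most $2M$. This case has probability $1/M$, so it contributes at most $4$.

\emph{Case $J\ne J'$.} The integrand is at most $\ind\{X_h=X_h'\}$. We claim that, while together, the descents part for good at rate at least $|J-J'|/(4M)$.

If $j$ lies weakly between $J$ and $J'$, the first move separates them for good. It occurs at rate at least $\max\{\theta,\theta'\}\ge|J-J'|/(4M)$.

Otherwise, by symmetry let $j<J'<J$. While the descents are together, $X$ has not reached $J$, and it moves ahead alone at rate at least $\theta(1-\theta')\ge\theta/2$. They then use independent Poisson processes. The lead increases at rate $\theta$ and decreases at rate at most $\theta'$ until $X$ reaches $J$, after which no meeting is possible. By the gambler's ruin formula, they never meet again with probability at least $1-\theta'/\theta$. The rate of final separation is thus at least $(\theta-\theta')/2$, as claimed.

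There is at most one final separation, so the expected time together is at most $4M/|J-J'|$. It is also at most $\nu$. Hence
\[
\E[ZZ']\le4+\frac2M\sum_{d=1}^{M}\min\{\nu,\,4M/d\}\lesssim\Lambda .
\]

It remains to restore the replacement step. The count $S$ has unit intensity in $h$, so it is $\mathrm{Poisson}(\nu u)$. If $S\le k$, the descent stays within $k$ blocks of $j$. Each block is overdrawn with probability at most $e^{-ck}$. So the replacement occurs with probability at most $(2k+2)e^{-ck}$. By the Jensen and Cauchy--Schwarz inequalities, it changes $\Sh_t$ by $O(1)$ in $L^2$.
\end{proof}

\paragraph{The ranking.} For each pair $\{s,t\}$, run the algorithm with these two targets and declare the item with the larger output the winner. Suppose $z=U_t-U_s>0$. The variable $M(\overline N(U_t)-\overline N(U_s))$ is Poisson with mean $M\nu z$, and is below half its mean with probability at most $e^{-M\nu z/8}$. Outside that event, a mistake requires one of the two errors in Lemma~\ref{lem:descent} to be at least $\nu z/4$. The probability of a mistake is therefore at most
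\[
2\int_0^1\Big(e^{-M\nu z/8}+\min\Big\{1,\frac{C\Lambda}{\nu^2z^2}\Big\}\Big)dz\lesssim\frac{\sqrt\Lambda}k.
\]
Let $a_t$ be one plus the number of wins of item $t$, and let $\gh$ sort $a$. Since $\|a-\gamma^*\|_1$ is at most twice the number of mistakes, \eqref{eq:sort} gives the first claim.

\paragraph{The online estimator.} For $t<k$, take $\Uh_t=x_t$, which has error $O(t^{-1/2})$. For $t\ge k$, run the algorithm on the first $t$ items and take $\Uh_t=\Sh_t/\nu$. The variable $\overline N(u)/\nu$ has mean $u$ and variance at most $1/(M\nu)\lesssim1/t$. Lemma~\ref{lem:descent} gives the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

By conditioning on its internal randomness, we may take the estimator to be deterministic. The comparisons partition $[0,1]^n$ into polytopes, which we call \emph{cells}, and the estimator is constant on each cell.

Fix $t$. Join items $s\ne s'$ with $|s-s'|\le k$ by an edge of length $k|U_s-U_{s'}|$. Let $D_s$ be the shortest-path distance from $t$ to $s$. Note that $D_s\ge k|U_s-U_t|$.

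\paragraph{Step 1: Balls grow quadratically.} We show that, for all $R,r>0$,
\begin{equation}\label{eq:ball}
\E\,\#\{s\ne t:D_s\le R,\ |U_s-U_t|\le r\}\le1+88Rkr.
\end{equation}
There are at most $(2k)^j$ self-avoiding paths with $j$ edges starting at $t$. Along each, the successive edge lengths have conditional densities at most $2/k$. The expected number of these paths of length at most $R$ is thus at most $(4R)^j/j!$. This is at most $2^{-j}$ for $j\ge22R$, so such paths contribute at most $1$ to~\eqref{eq:ball}. Paths with fewer edges end within $22Rk$ positions of $t$, and each such item has $|U_s-U_t|\le r$ with probability at most $2r$. This proves~\eqref{eq:ball}. Taking $r=R/k$ gives
\begin{equation}\label{eq:ball2}
\E\,\#\{s\ne t:D_s\le R\}\le1+88R^2.
\end{equation}

\paragraph{Step 2: An invisible deformation.} Let $R\in[1/2,k/4]$, and define the Lipschitz vector field
\[
v_s(U)=\zeta(U_t)\,g(D_s),\qquad\zeta(u)=\big(1-4|u-\tfrac12|\big)_+,\qquad g(d)=\Big(1-\frac{\log(1+d)}{\log(1+R)}\Big)_+.
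\]
These formulas make sense for all $U\in\mathbb R^n$, and $v_s=0$ unless $0<U_s<1$. Moreover, $v_s=v_{s'}$ whenever $U_s=U_{s'}$ and $|s-s'|\le k$. Hence $v$ is tangent to every facet of every cell. By the divergence theorem, every function $f$ that is Lipschitz on each cell satisfies
\begin{equation}\label{eq:ibp}
\E[v\cdot\nabla f]=-\E[f\dv v].
\end{equation}

\paragraph{Step 3: The divergence is small.} For $s\ne s'$, mollify and integrate by parts twice in the $(U_s,U_{s'})$ plane. The support property of $v$ removes the boundary terms, and we get
\[
\E[\partial_sv_s\,\partial_{s'}v_{s'}]=\E[\partial_{s'}v_s\,\partial_sv_{s'}].
\]
Almost everywhere, the gradient of $D_s$ is that of the length of a shortest path to $s$. So $\partial_{s'}v_s\ne0$ forces $s'$ to lie on that path, and thus $D_{s'}<D_s$. This cannot hold in both directions, so the right-hand side vanishes. Also, $|\partial_sD_s|=k$ for $s\ne t$. Therefore
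\begin{equation}\label{eq:div}
\E(\dv v)^2=\sum_s\E(\partial_sv_s)^2\le16+\frac{k^2}{\log^2(1+R)}\,\E\sum_{s\ne t}\frac{\ind\{D_s\le R\}}{(1+D_s)^2}\lesssim\frac{k^2}{\log(1+R)}.
\end{equation}
The last step holds because, by~\eqref{eq:ball2}, each dyadic range of $1+D_s$ contributes $O(1)$ to the expected sum.

\paragraph{Step 4: Percentiles.} Take $R=k/4$ and $f=U_t-\Uh_t$. The left-hand side of~\eqref{eq:ibp} equals $\E\zeta(U_t)=1/4$. Cauchy--Schwarz and~\eqref{eq:div} give $\err(\Uh_t)\gtrsim\sqrt{\log k}/k$. The term $n^{-1/2}$ follows from~\eqref{eq:beta}, since $\Uh_t$ is a function of $\gamma^*$.

\paragraph{Step 5: Rankings.} Let $c_0$ be a small constant, and suppose that $n\ge C_0k$, with $C_0$ large in terms of $c_0$. Set
\[
R=\min\Big\{\frac k4,\frac n{1000k}\Big\},\qquad r=\frac{c_0\sqrt{\log(1+R)}}{k}.
\]
Then $R\ge1/2$, $r\le1/4$, $nr\ge20$ and $\log(1+R)\asymp\Lambda$. Let $\mathcal N=\{s\ne t:|U_s-U_t|<r\}$, let $W_t$ count the items misordered relative to $t$, and take
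\[
f=\sum_{s\ne t}\mathrm{sgn}\big(\gh(t)-\gh(s)\big)\,\big(r-|U_t-U_s|\big)_+ .
\]
Since $0\le v_t-v_s\le1$, we have $-v\cdot\nabla f\ge\sum_{s\in\mathcal N}(v_t-v_s)-2W_t$. Here $\E\sum_{s\in\mathcal N}v_t=r(n-1)/2$, and $\E\sum_{s\in\mathcal N}v_s\le1+nr/10$ by~\eqref{eq:ball}. Also, $\E f^2\le r^2\,\E|\mathcal N|^2\le6n^2r^4$. Combining~\eqref{eq:ibp} and~\eqref{eq:div} yields
\[
2\,\E W_t\ge\frac{r(n-1)}2-1-\frac{nr}{10}-Cc_0\,nr\ge\frac{nr}{10}.
\]
Summing over $t$ gives $\E\,\dkt\gtrsim r\asymp\sqrt\Lambda/k$.

If instead $4k\le n<C_0k$, then $\Lambda\asymp1$. A distant pair has consecutive ranks with probability $2/n$. In that case, exchanging its two percentiles changes no observed comparison, so the pair is misordered with conditional probability $1/2$. Hence $\E\,\dkt\gtrsim1/n\gtrsim1/k$.\qed

\subsection{Proof of Theorem~\ref{thm:filter}}\label{pf:filter}

Write $L=\log k$, $\alpha=L^{-2}$ and $\xi_r=\epsilon_r+b_r$. Let $\cd z$ be the distance from $z$ to $\mathbb Z$. Convolutions and unlabeled integrals are over the circle $\mathbb R/\mathbb Z$. The properties of $\rho_a$ that we use are collected in Lemma~\ref{lem:kernel} of Appendix~\ref{app}.

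Since $\eta\ge(L^{11}/k)^{1/4}(k\beta^2)^{1/4}$, the bandwidth satisfies
\begin{equation}\label{eq:eta}
\max\{L^3\delta,\ L^{11}/k,\ L^2\sqrt\beta\}\le\eta\le1.
\end{equation}
In particular, $|\xi_r|\le\alpha\eta$. We will prove that
\begin{equation}\label{eq:goal}
\err(\Uh_t)\lesssim\sigma+\frac{\beta L}\eta,\qquad\text{where }\sigma=\delta+\sqrt{\eta L^3/k}.
\end{equation}
Substituting $\eta$ and using $L^3\sqrt{\delta/k}\le\delta+L^6/k$ gives~\eqref{eq:filter}. The ranking bound then follows from~\eqref{eq:percentile}.

The plan is to replace the filter by a version started at the truth, whose error has mean zero by symmetry, and then to bound the influence of each item on that error.

\paragraph{Step 1: The filter forgets its initialization.} Write Line~\ref{line:update} at time $r$ as $V_r=\mathcal T(V,y_r)$. Sums over $s$ will run over the window $r-k\le s<r$ unless stated otherwise.

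The map $\mathcal T$ is continuous in $V$, and affine between the hyperplanes $V_s-V_{s'}\in\mathbb Z$. On each piece,
\begin{equation}\label{eq:grad}
\frac{\partial\mathcal T}{\partial V_s}=\int_{I_s}\rho_\eta(v-y_r)\,dv,
\end{equation}
where $I_s\subseteq[F_r(V_s-),F_r(V_s)]$ is an interval of length $w_{r-s}$, and these intervals tile the circle. Averaging~\eqref{eq:grad} along a segment gives
\begin{equation}\label{eq:linear}
\mathcal T(V,y_r)-\mathcal T(V',y_r)=\sum_sK_{rs}(V_s-V_s'),\qquad\sum_sK_{rs}=1,\qquad K_{rs}\gtrsim\eta/k.
\end{equation}

Let $\osc_p(d)$ be the maximum minus the minimum of a sequence $d$ over $(p-k,p]$. If $d_r=\sum_sK_{rs}d_s$ for $r>p$, with $K$ as in~\eqref{eq:linear}, then
\begin{equation}\label{eq:contract}
\osc_{p+2k}(d)\le(1-c\eta)\osc_p(d).
\end{equation}
To see this, view $K$ as a Markov chain that moves backward in time and stops in $(p-k,p]$. Start two copies at $r'\le r$ in $(p+k,p+2k]$. Run the later one until it is first at most $r'+k/2$, so that it is within $k/2$ of $r'$. The next steps of the two copies have at least $k/2$ possible destinations in common. They can therefore be coupled to meet with probability $c\eta$, which proves~\eqref{eq:contract}.

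Taking $V'=0$ in~\eqref{eq:linear} gives $V_r=\sum_sK_{rs}V_s+O(1)$. Hence $\osc_{p+2k}(V)\le(1-c\eta)\osc_p(V)+O(k)$, and so $\osc_p(V)\lesssim k/\eta\le k^2$ for all $p\ge k$.

Let $T=\lceil C_0kL/\eta\rceil$ with $C_0$ large, and let $t_0=t-T$. For $k\ge k_0$, we have $T\le k^2/10$ and $t_0\ge k$. Define $V^*_r=U_r$ for $r\le t_0$, and $V^*_r=\mathcal T(V^*,y_r)$ afterward. By~\eqref{eq:linear} and~\eqref{eq:contract}, $V-V^*$ varies by at most $1/k$ over $(t-N,t]$. With $e^*=V^*-U$, it follows that
\begin{equation}\label{eq:decomp}
|\Uh_t-U_t|\le|e^*_t|+\frac1N\sum_{s=t-N+1}^t|e^*_s|+\Big|\frac1N\sum_{s=t-N+1}^tU_s-\frac12\Big|+\frac1k .
\end{equation}

\paragraph{Step 2: Symmetry.} Let $\Psi$ be the distribution function of the density $\rho_\eta$ on $[-1/2,1/2]$. For a sequence $e$, define
\begin{align*}
G_r(z)&=\sum_sw_{r-s}\big(\lfloor U_r-U_s+z-e_s\rfloor-\lfloor U_r-U_s\rfloor\big)-\xi_r,\\
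\Phi_r(e)&=\int_{\mathbb R}\big(\ind\{z>0\}-\Psi(G_r(z))\big)\,dz.
\end{align*}
When $V=U+e$, we have $G_r(z)=F_r(U_r+z)-y_r$. Since $Q_r(v)\le z$ if and only if $v\le F_r(z)$, this gives $\Phi_r(e)=\mathcal T(U+e,y_r)-U_r$. In particular, $e_r^*=\Phi_r(e^*)$ for $r>t_0$.

We study a clipped recursion. Let $e^b_r=0$ for $r\le t_0$. For $r>t_0$, let $e^b_r$ be $\Phi_r(e^b)$ truncated to $[-\alpha\eta,\alpha\eta]$. Let $e^0$ be the same sequence with $b=0$. We claim that
\begin{equation}\label{eq:unbiased}
\E[e^0_r\mid U_r]=0 .
\end{equation}
The recursion depends on $U$ only through differences modulo one. Negating these differences, the noise and $e$ turns each $G_p(z)$ into $-G_p(-z)$ for almost every $z$, and so negates $\Phi_p(e)$. Now replace every $U_s$ by $2U_r-U_s$ modulo one, and $\epsilon$ by $-\epsilon$. This preserves the conditional law given $U_r$, and by induction it negates $e^0$. This proves~\eqref{eq:unbiased}.

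\paragraph{Step 3: Regular configurations.} Call $U$ \emph{regular} if
\[
\Big|\sum_{s\in A}w_{r-s}\big(\ind\{U_s\in I\}-|I|\big)\Big|\le\alpha|I|\sum_{s\in A}w_{r-s}
\]
for every $r\in(t_0,t]$, every interval $A\subseteq[r-k,r-1]$ of at least $\alpha k$ indices, and every arc $I$ of length at least $\alpha\eta$. It suffices to check arcs with endpoints in $k^{-1}\mathbb Z$ and length at least $\alpha\eta/2$, with tolerance $\alpha/2$. By the Chernoff bound, each check fails with probability at most $2e^{-c\alpha^4k\eta}$. There are polynomially many checks and $\alpha^4k\eta\ge L^3$. So $U$ is regular with probability at least $1-e^{-cL^3}$.

Suppose that $U$ is regular and $|e_s|\le\alpha\eta$ for all $s$. Replacing each $e_s$ by $\pm\alpha\eta$ bounds $G_r$ from both sides, and regularity gives
\begin{equation}\label{eq:G}
G_r(z)=z+O\big(\alpha(\eta+|z|)\big)\qquad\text{for all }z\in\mathbb R.
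\end{equation}
Apply this at the representative $z\in[-1/2,1/2]$ of $U_s+e_s-U_r$. It shows that in~\eqref{eq:grad}, the argument $v-y_r$ equals $U_s-U_r+O(\alpha(\eta+\cd{U_s-U_r}))$ modulo one. By Lemma~\ref{lem:kernel}(c), whenever~\eqref{eq:linear} compares two sequences within $\alpha\eta$ of $U$,
\begin{equation}\label{eq:K}
K_{rs}=(1+O(\alpha))\,w_{r-s}\,\rho_\eta(U_s-U_r).
\end{equation}
Using regularity again, we obtain
\begin{equation}\label{eq:mass}
\sum_{s\le r-k/2}K_{rs}\,\ind\{\cd{U_s-U_r}\le\eta\}\gtrsim1.
\end{equation}
Finally, $\Psi'(x)\lesssim\eta(\eta+|x|)^{-2}\ind\{|x|\le1/2\}$. Any two functions $G$ and $\widetilde G$ that satisfy~\eqref{eq:G} therefore obey
\begin{equation}\label{eq:direct}
\int_{\mathbb R}|\Psi(G(z))-\Psi(\widetilde G(z))|\,dz\lesssim\int_{-1}^1\frac{\eta\,|G(z)-\widetilde G(z)|}{(\eta+|z|)^2}\,dz.
\end{equation}

\paragraph{Step 4: A disturbance spreads like a Cauchy kernel.} The following lemma is deterministic.

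\begin{lemma}\label{lem:spread}
Let $U$ be regular, and let $K$ have unit row sums and satisfy~\eqref{eq:K}. Let $i\in(t_0-k,t)$, and let $f\ge0$ be integrable on the circle. Suppose that $d_r=0$ for $r\le\max\{i,t_0\}$, and that
\[
d_r\le\sum_sK_{rs}d_s+\ind\{r\le i+k\}\,(\rho_\eta*f)(U_r)
\]
for all later $r\le t$. Then $d_r\lesssim(\rho_{\eta j}*f)(U_r)$ for $i<r\le t$, where $j=\lceil(r-i)/k\rceil$.
\end{lemma}

\begin{proof}
We construct a supersolution. Let $\mu=\sum_\ell\ell w_\ell\in[k/(2B),k]$, and define
\[
m_r=m_*+(r-i)/\mu,\qquad H_r=\rho_{\eta m_r}*f.
\]
The constant $m_*\ge4B$ is chosen below, and until then no implied constant depends on it. Fix $r>\max\{i,t_0\}$, and write $m=m_r$ and $u=U_r$. For $s$ in the window of $r$, we have $m/2\le m-2B\le m_s\le m$. Put
\[
\Delta(s,z)=H_s(u+z)-H_r(u),\qquad\overline\Delta(z)=\min\Big\{1,\frac{\eta+\cd z}{\eta m}\Big\}\big(H_r(u)+H_r(u+z)\big).
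\]
By Lemma~\ref{lem:kernel}(c), $|\Delta|\lesssim\overline\Delta$. When $s$ moves by $O(\alpha k)$ and $z$ by $O(\alpha\eta)$, the same bounds show that $\Delta$ changes by $O(\alpha\overline\Delta)$, that $\rho_\eta$ changes by a factor $1+O(\alpha)$, and that $\overline\Delta$ changes by a bounded factor. Moreover,
\begin{equation}\label{eq:Dbar}
\int\rho_\eta\overline\Delta\lesssim\frac LmH_r(u).
\end{equation}
On $\{\cd z\le\eta m\}$, this follows from $H_r(u+z)\lesssim H_r(u)$ and $\int\rho_\eta(z)(\eta+\cd z)\,dz\lesssim\eta L$. On the complement, it follows from $\rho_\eta\le(2/m)\rho_{\eta m}$ and $\rho_{\eta m}*H_r\le2H_r$.

Partition the window into intervals of size about $\alpha k$, and the circle into arcs of length about $\alpha\eta$. Apply regularity and~\eqref{eq:K} on each product of an interval and an arc. This gives
\[
\sum_sK_{rs}\Delta(s,U_s-u)=\sum_\ell w_\ell\int\rho_\eta(z)\Delta(r-\ell,z)\,dz+O\Big(\alpha\int\rho_\eta\overline\Delta\Big).
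\]
The main term equals $\sum_\ell w_\ell(\rho_{\eta(m+1-\ell/\mu)}*f)(u)-H_r(u)$. Expand it to second order in the scale parameter. The first-order term vanishes by the choice of $\mu$, and the remainder is $O(m^{-2})H_r(u)$. Together with~\eqref{eq:Dbar} and~\eqref{eq:mass}, this shows that
\[
\sum_sK_{rs}H_s(U_s)\le(1+\kappa(m))H_r(u),\qquad\sum_{s\le r-k/2}K_{rs}H_s(U_s)\ge c_1H_r(u),
\]
where $\kappa(m)=C_1\big(m^{-2}+(Lm)^{-1}\big)$.

Now fix $m_*$ so that $\kappa(m_*)\le c_1/4$, and define the increasing sequence
\[
A_r=\exp\Big(\frac8{c_1}\int_{m_*/2}^{m_r}\kappa(x)\,dx\Big).
\]
Since $m_r\le k^2$, we have $1\le A_r\lesssim1$. If $s\le r-k/2$, then $m_r-m_s\ge1/2$, and so $A_s\le(1-2\kappa(m)/c_1)A_r$. It follows that
\[
\sum_sK_{rs}A_sH_s(U_s)\le(1-\kappa(m))A_rH_r(u).
\]
For $r\le i+k$, we have $m\asymp1$, so $C_2\kappa(m)H_r\ge\rho_\eta*f$ for some constant $C_2$. Induction on $r$ now gives $d_r\le C_2A_rH_r(U_r)$. The lemma follows because $m_r\asymp j$.
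\end{proof}

\paragraph{Step 5: Concentration.} Let $b=0$, and let $(U',\epsilon')$ be an independent copy of $(U,\epsilon)$. For $i\in(t_0-k,t)$, let $e^{(i)}$ be the sequence $e^0$ recomputed with $(U_i',\epsilon_i')$ in place of $(U_i,\epsilon_i)$. With probability at least $1-e^{-cL^3}$, the sequences $U$ and $U'$ and all these single replacements are regular. Work on this event.

Set $d_r=|e^0_r-e^{(i)}_r|$ for $r>i$, and $d_r=0$ otherwise. To bound $d_r$ for $r>\max\{i,t_0\}$, first change the errors $e_s$ with $s\ne i$. By~\eqref{eq:linear}, this changes $\Phi_r$ by at most $\sum_sK_{rs}d_s$, with $K$ as in~\eqref{eq:K}.

Then change $(U_i,e_i)$, which matters only if $r\le i+k$. For $|z|\le1$, the summand of item $i$ in $G_r(z)$ is $O(1/k)$, and it vanishes when $|z|+\alpha\eta<\cd{U_r-U_i}$. The same holds with $U_i'$. By~\eqref{eq:direct}, the second change is at most
\[
\frac Ck\big(h(U_r-U_i)+h(U_r-U_i')\big),\qquad h(z)=\frac\eta{\eta+\cd z}.
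\]
Truncation does not increase differences, and $h\lesssim\rho_\eta*h$. So Lemma~\ref{lem:spread} gives
\[
|e^0_r-e^{(i)}_r|\lesssim\frac1k\big(\Gamma_j(U_r-U_i)+\Gamma_j(U_r-U_i')\big),\qquad\Gamma_j=\rho_{\eta j}*h,\quad j=\Big\lceil\frac{r-i}k\Big\rceil.
\]
Like $h$, the function $\Gamma_j$ varies by at most a factor $2$ on arcs of length $\eta$. By regularity, summing its squared values over at most $k$ consecutive items gives $O(k\int\Gamma_j^2)$. Also,
\[
\int\Gamma_j^2\le\Big(\int h\Big)^2\sup\rho_{\eta j}\lesssim\eta^2L^2\Big(1+\frac1{\eta j}\Big).
\]
There are $O(L/\eta)$ values of $j$, and therefore
\[
\sum_{i<r}\big(e^0_r-e^{(i)}_r\big)^2\lesssim\frac{\eta^2L^2}k\sum_j\Big(1+\frac1{\eta j}\Big)\lesssim\frac{\eta L^3}k.
\]
By~\eqref{eq:direct}, resampling $\epsilon_r$ changes $e^0_r$ by $O(\delta)$.

The sum of squared changes over all inputs other than $U_r$ is thus $O(\sigma^2)$ on our event, and it is at most $k^2$ always. Apply Lemma~\ref{lem:moment} conditionally on $U_r$, use~\eqref{eq:unbiased}, and average over $U_r$. We obtain
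\begin{equation}\label{eq:moments}
\big(\E|e^0_r|^q\big)^{1/q}\lesssim\sqrt q\,\big(\sigma+ke^{-cL^3/q}\big)\lesssim\sqrt q\,\sigma\qquad\text{for }2\le q\le10L.
\end{equation}
By Markov's inequality with $q=10L$ and a union bound, $\max_{r\le t}|e^0_r|\lesssim\sqrt L\,\sigma$ with probability at least $1-k^{-8}$.

\paragraph{Step 6: Restoring the perturbations and removing the clipping.} Let $U$ be regular, and set $d_r=|e^b_r-e^0_r|$. By~\eqref{eq:linear} and~\eqref{eq:direct}, $d_r\le\sum_sK_{rs}d_s+C\beta$. By~\eqref{eq:mass}, $\sum_sK_{rs}(r-s)\gtrsim k$. Induction gives $d_r\le C'\beta(r-t_0+k)/k\lesssim\beta L/\eta$, whatever $b$ is.

By~\eqref{eq:eta}, $\sqrt L\,\sigma+\beta L/\eta\lesssim L^{-5/2}\eta=o(\alpha\eta)$. So, with probability at least $1-k^{-7}$, all the $e^b_r$ with $r\le t$ lie strictly inside the clipping interval. Then the clipping never acts, so $e^*=e^b$ and $|e^*_r|\le|e^0_r|+O(\beta L/\eta)$. Insert this in~\eqref{eq:decomp}, and use~\eqref{eq:moments} with $q=2$ along with $N^{-1/2}+1/k\lesssim\sigma$. On the exceptional event, the error is at most $1$. This proves~\eqref{eq:goal}.\qed

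\subsection{Proof of Theorem~\ref{thm:noise}}\label{pf:noise}

\paragraph{Part (a).} Let $t>k$, and move $U_t$ by $z>0$. Each comparison involving item $t$ changes with probability $z$, so the vector $x$ moves by at most $2z$ in expected $\ell_1$ norm. Shifting the uniform noise by a vector $a$ changes its law by at most $\|a\|_1/(2\delta)$ in total variation. The laws of $y$ given $U_t=u$ and given $U_t=u+z$ are thus within $z/\delta$.

Take $z=\delta/2$. The probabilities of an error of at least $\delta/4$ under these two values sum to at least $1/2$. Integrating over $u\in[0,1/2]$ gives the first bound.

For a distant pair, the same argument shows that the laws of $y$ given $(U_s,U_t)=(u,u')$ and given $(U_s,U_t)=(u',u)$ are within $2|u-u'|/\delta$. Conditionally on $|U_s-U_t|\le\delta/4$, the pair is therefore misordered with probability at least $1/4$. This gives the second bound.

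\paragraph{Part (b).} Let $a=c_0(\beta/k)^{1/3}$ with $c_0$ small, and let $m=(k/\beta)^{2/3}$. Define
\[
U_s'=U_s+a_sU_s(1-U_s),\qquad a_s=a\,(1-|s-t|/m)_+ .
\]
Only $O(m)$ coordinates change, and each has a density $1+O(a)$ on $[0,1]$. By Pinsker's inequality, the laws of $U$ and $U'$ are within $O(a\sqrt m)=O(c_0)\le0.1$ in total variation.

If $|s-s'|\le k$, then $|a_s-a_{s'}|\le ak/m=c_0\beta$. So their comparison can change only if $|U_s-U_{s'}|\le c_0\beta$. A score changes by more than $\beta$ only if its window contains more than $\beta k/B$ such items. By the Chernoff bound, this has probability at most $2^{-\beta k/B}$. At most $k^2$ scores are affected, all after time $k$. Hence $\|x(U')-x(U)\|_\infty\le\beta$ with probability at least $0.95$. Let $b^*=x(U')-x(U)$ on this event, and $b^*=0$ otherwise.

If the error under $b=0$ is at least $a/12$ with probability above $0.1$, we are done. Otherwise, the estimator applied to $x(U')+\epsilon$ is within $a/12$ of $U'_t$ with probability at least $0.8$. But $U_t'-U_t\ge3a/16$ with probability $1/2$. Under $b^*$, the error is then at least $a/12$ with probability at least $0.25$.\qed

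\subsection{Proof of Proposition~\ref{prop:unknown}}\label{pf:unknown}

\paragraph{Autocovariances.} Write $\ind\{U_s<U_t\}=\frac12+U_t-U_s+\psi(U_s,U_t)$. The function $\psi$ has mean zero in each argument. Its values on distinct pairs are therefore uncorrelated with each other and with all the $U_s$. Only the linear terms contribute to the covariance, and we get $\E y_t=1/2$ and $\mathrm{Cov}(y_t,y_{t+j})=\chi_j(w)$ for $t>k$ and $j\ge1$.

\paragraph{Stability.} We claim that any two curves satisfying~\eqref{eq:weights} obey
\begin{equation}\label{eq:stable}
\|w-w'\|_2\lesssim\|\chi(w)-\chi(w')\|_1.
\end{equation}
Let $p_w(z)=1-\sum_\ell w_\ell z^\ell$. Expanding the square and using $p_w(1)=0$ gives
\[
|p_w(e^{i\theta})|^2=24\sum_{j=1}^k\chi_j(w)(\cos j\theta-1).
\]
Set $p=(p_w+p_{w'})/2$ and $q=p_w-p_{w'}$. At $z=e^{i\theta}$, we then have
\[
2|\mathrm{Re}(q\overline p)|=\big||p_w|^2-|p_{w'}|^2\big|\lesssim\|\chi(w)-\chi(w')\|_1\min\{1,k^2\theta^2\}.
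\]
By~\eqref{eq:weights}, $|\mathrm{Im}\,p|\gtrsim k|\theta|$ for $|\theta|\le1/k$, and $\mathrm{Re}\,p\ge(Bk)^{-1}\sum_\ell(1-\cos\ell\theta)\gtrsim1$ for $1/k\le|\theta|\le\pi$. So $|\mathrm{Re}(q/p)|\lesssim\|\chi(w)-\chi(w')\|_1$ on the unit circle.

The only zero of $p$ in the closed unit disc is a simple zero at $1$, where $q$ also vanishes. Thus $q/p$ is analytic on the closed disc, and it vanishes at $0$. Its real and imaginary parts consequently have equal $L^2$ norms on the circle. Since $|p|\le2$, Parseval's identity gives~\eqref{eq:stable}.

\paragraph{Conclusion.} The summands of $\widehat\chi_j$ are bounded, and are independent when more than $2k$ apart. Hence $\E\|\widehat\chi-\chi(w)\|_1^2\lesssim k^3/n_0$. Since $\|\chi(\widehat w)-\chi(w)\|_1\le2\|\widehat\chi-\chi(w)\|_1$, the bound~\eqref{eq:stable} gives $\E\|\widehat w-w\|_1^2\lesssim k^4/n_0=k^{-6}$. So $\|\widehat w-w\|_1\le k^{-2}$ except with probability $O(k^{-2})$, and the exception adds $O(1/k)$ to the error.

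The items after time $n_0+2k$ are independent of $\widehat w$. Their first $k$ scores serve only as a bounded initialization, which is all that the proof of Theorem~\ref{thm:filter} asks of them. Their later scores follow~\eqref{eq:model} with the curve $\widehat w$ and perturbations bounded by $\|\widehat w-w\|_1$. The claim follows from~\eqref{eq:filter} with $\beta=k^{-2}$.\qed

\appendix
\section{Auxiliary results}\label{app}

\paragraph{The periodized Cauchy density.}
\begin{lemma}\label{lem:kernel}
For all $a,a'>0$, the function $\rho_a$ is an even probability density on the circle, and:
\begin{enumerate}[label=(\alph*)]
\item $\rho_a*\rho_{a'}=\rho_{a+a'}$.
\item $\rho_a\lesssim1+1/a$. If $a\le1$, then $\rho_a(z)\asymp a/(a+\cd z)^2$.
\item $|\partial_z\rho_a|\le3\rho_a/(a+\cd z)$, $\ |\partial_a\rho_a|\le\rho_a/a$, and $|\partial_a^2\rho_a|\le6\rho_a/a^2$.
\item For $m\ge1$, we have $\rho_a/m\le\rho_{am}\le m\rho_a$. If $\cd z\ge am$, then $\rho_a(z)\le(2/m)\rho_{am}(z)$.
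\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the stability of the Cauchy law. For (b), separate the term with the smallest $|z+j|$; the others sum to $O(\min\{a,1\})$. Parts (c) and (d) hold term by term for $a/(a^2+x^2)$, with $|x|=|z+j|\ge\cd z$.
\end{proof}

\paragraph{A moment inequality.} The following extension of the Efron--Stein inequality is Theorem 2 of~\cite{BBLM}, combined with Jensen's inequality.

\begin{lemma}\label{lem:moment}
Let $Z$ be a bounded function of finitely many independent variables. Let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. There is a universal constant $C$ such that, for all $q\ge2$,
\[
\big(\E|Z-\E Z|^q\big)^{1/q}\le C\sqrt q\,\Big(\E\Big[\Big(\sum_i(Z-Z^{(i)})^2\Big)^{q/2}\Big]\Big)^{1/q}.
\]
\end{lemma}

\end{document}
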